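\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib,url}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\bb}{\bm{b}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbf{1}}
\newcommand{\thr}{\mathrm{thr}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\zo}{\mathrm{zo}}

\title{A Short Proof of Bayes Optimality of Threshold Methods\\ for Ordinal Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold method predicts an ordinal label by learning a real-valued score and cutting the real line into intervals.
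Yamasaki and Tanaka showed that, with the logistic or exponential loss, all-threshold learning yields a Bayes optimal classifier under the cumulative logit model, and immediate-threshold learning does so under the adjacent categories logit model.
In this paper, we give one short, self-contained proof of both results.
The sign of a single one-variable derivative identifies the learned score, and a single likelihood ratio inequality shows that thresholding it is optimal.
The proof also extends the immediate-threshold result from the zero-one task loss to all single-crossing task losses, including the absolute and squared losses.
\end{abstract}

\section{Introduction}
\label{sec:Intro}
\emph{Ordinal regression} (\emph{OR}) asks for the prediction of a label from a finite ordered set, such as an age group or a rating.
\emph{Threshold methods} solve it in two stages \citep{rennie2005,lin2006,pedregosa2017}.
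They first fit a \emph{one-dimensional transformation} (\emph{1DT}) of the explanatory variable by minimizing a surrogate risk, and then convert its value to a label by comparison with \emph{threshold parameters}.

One real number need not carry all the information relevant to the label, so these methods are not optimal for every distribution.
\citet[Theorems 2 and 5]{yt2024} identified two models under which they are optimal, one for all-threshold losses and one for immediate-threshold losses.
We regard this pair of theorems as the main result of their paper.
Its proof treats the combinations of model, surrogate loss, and task loss separately, and imports three theorems from \citet{yamasaki2023}.

We prove every assertion of the two theorems by a common argument that imports no earlier result.
Section~\ref{sec:Prep} fixes the notation and discusses related works.
Section~\ref{sec:Analyses} states the theorem and compares the proofs, and Section~\ref{sec:Conclusion} concludes.
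Appendix~\ref{sec:Proof} contains the proof.

\section{Preparation}
\label{sec:Prep}
\subsection{Formulation of Ordinal Regression Tasks and Likelihood Models}
Let $(\bX,Y)$ take values in $\bbR^d\times[K]$, where $[K]:=\{1,\ldots,K\}$ and $K\ge3$.
All functions of $\bX$ are understood to be measurable, and $\bbI(\cdot)$ denotes the indicator.
Given a \emph{task loss} $\ell:[K]^2\to[0,\infty)$, a classifier $f:\bbR^d\to[K]$ has the \emph{task risk} $\bbE[\ell(f(\bX),Y)]$.
The least possible task risk is the \emph{Bayes error}, and a classifier attaining it is \emph{Bayes optimal}.
Standard task losses are $\ell_\zo(k,y):=\bbI(k\ne y)$, $\ell_{\zo,\epsilon}(k,y):=\bbI(|k-y|>\epsilon)$, the absolute loss $|k-y|$, and the squared loss $(k-y)^2$.

We use the parameter sets
\[
 \calB_0:=\{\bb\in\bbR^{K-1}\mid b_1=0\},\qquad
 \calB_0^\ord:=\{\bb\in\calB_0\mid b_1\le\cdots\le b_{K-1}\}.
\]
The \emph{cumulative logit} (\emph{CL}) \emph{model} \citep{mccullagh1980} with $\tilde\bb\in\calB_0^\ord$ is the family of distributions on $[K]$, indexed by $u\in\bbR$, given by
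\begin{equation}
\label{eq:CL}
 p_y(u)=G_{y-1}(u)-G_y(u),\qquad
 G_0:=1,\quad G_K:=0,\quad G_k(u):=\frac{1}{1+e^{\tilde b_k-u}}\ \ (k\in[K-1]).
\end{equation}
The \emph{adjacent categories logit} (\emph{ACL}) \emph{model} \citep{agresti2010} with $\tilde\bb\in\calB_0$ is
\begin{equation}
\label{eq:ACL}
 p_y(u)=\frac{1}{Z(u)}\exp\biggl(\sum_{k=1}^{y-1}(u-\tilde b_k)\biggr),
\end{equation}
where $Z(u)$ makes the probabilities sum to one.

\subsection{Formulation of Threshold Methods}
Let $\varphi$ be the logistic loss $\varphi_{\rm logi}(z):=\log(1+e^{-z})$ or the exponential loss $\varphi_{\rm expo}(z):=e^{-z}$.
For a 1DT value $u$ and a \emph{bias parameter vector} $\bb$, the \emph{all-threshold} (\emph{AT}) and \emph{immediate-threshold} (\emph{IT}) \emph{losses} are, respectively,
\begin{align}
\label{eq:AT}
 \phi(u,\bb,y)&=\sum_{k=1}^{K-1}\bigl\{\bbI(y\le k)\,\varphi(b_k-u)+\bbI(y>k)\,\varphi(u-b_k)\bigr\},\\
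\label{eq:IT}
 \phi(u,\bb,y)&=\sum_{k=1}^{K-1}\bigl\{\bbI(y=k)\,\varphi(b_k-u)+\bbI(y=k+1)\,\varphi(u-b_k)\bigr\}.
\end{align}
The \emph{threshold labeling} is $h_\thr(u;\bt):=1+\sum_{k=1}^{K-1}\bbI(u\ge t_k)$.
Given a class $\calA$ of 1DTs $a:\bbR^d\to\bbR$ and a class $\calB\subseteq\calB_0$, the population version of the method chooses
\begin{equation}
\label{eq:Method}
 (\bar a,\bar\bb)\in\argmin_{a\in\calA,\,\bb\in\calB}\bbE[\phi(a(\bX),\bb,Y)],\qquad
 \bar\bt\in\argmin_{\bt\in\bbR^{K-1}}\bbE[\ell(h_\thr(\bar a(\bX);\bt),Y)],
\end{equation}
and returns the classifier $h_\thr(\bar a(\cdot);\bar\bt)$.
The first objective is called the \emph{surrogate risk}.

\subsection{Research Objectives of This Work and Related Works}
Our objective is to simplify the proof of \citet[Theorems 2 and 5]{yt2024}.
That proof, together with the parts of \citet{yamasaki2023} on which it depends, is the only proof of the full statements that we know.\footnote{Our description of \citet{yamasaki2023} relies on its abstract and on the account in \citet{yt2024}, not on a line-by-line comparison with its proofs.}
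The tools that we use are classical, although we derive all that we need.

For the learning stage, the logistic and exponential losses are known to be minimized at the log-odds and at half the log-odds in binary classification \citep{friedman2000}.
\citet[Section 4]{pedregosa2017} used the pointwise minimizer of the Logistic-AT loss to prove consistency under a condition on odds ratios.
Grouping the surrogate risk by the index $k$, and inserting the odds given by the model, is also the first step of \citet{yt2024}.

For the labeling stage, we use the principle of \citet{karlin1956}: a monotone likelihood ratio, combined with loss differences that change sign once, gives monotone decisions.
See \citet{athey2002} for its development in economics and \citet[Proposition 3]{orrillo2026} for a recent strict version.
The monotone likelihood ratios themselves are not new either.
The ACL model is an exponential family, and \citet{yt2024} use its likelihood ratios to treat $\ell_\zo$.
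In the CL model, shifting $u$ is the odds transformation of \citet{marshall1997}, whose discrete version was studied by \citet{kundu2017}.
Our contribution is the observation that this one principle covers both models and all the task losses in question, and the short proof that results.

\section{Analyses}
\label{sec:Analyses}
\subsection{Single-Crossing Task Loss}
The proof needs only the following property of the task loss.

\begin{definition}
\label{def:SC}
A task loss $\ell$ is \emph{single-crossing} if, for all labels $k<l$, there is $m\in[K]$ such that $\delta_y:=\ell(k,y)-\ell(l,y)$ satisfies $\delta_y\le0$ for $y<m$ and $\delta_y\ge0$ for $y>m$.
\end{definition}

\begin{example}
\label{ex:SC}
The following task losses are single-crossing.
\begin{itemize}
\item[\rm(r1)]
Any non-decreasing function of $|k-y|$, including $\ell_\zo$, every $\ell_{\zo,\epsilon}$, and the absolute and squared losses.
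Indeed, take $m=\lfloor(k+l)/2\rfloor$.
Each $y<m$ is closer to $k$ than to $l$, and each $y>m$ is closer to $l$.
\item[\rm(r2)]
Any $\ell$ with $\ell(k,j)-\ell(k,j+1)-\ell(l,j)+\ell(l,j+1)\le0$ for all $k<l$ and $j\in[K-1]$.
Indeed, this says that $\delta_1\le\cdots\le\delta_K$.
Take the first $m$ with $\delta_m\ge0$, or $m=K$ if there is none.
\end{itemize}
\end{example}

\subsection{Optimality for Logistic and Exponential Losses}
The following theorem treats the AT and IT losses together.

\begin{theorem}
\label{thm:Main}
Let $(\varphi,c)=(\varphi_{\rm logi},1)$ or $(\varphi_{\rm expo},2)$.
Suppose that $\Pr(Y=y|\bX)=p_y(\tilde a(\bX))$ almost surely for all $y\in[K]$, with some $\tilde a:\bbR^d\to\bbR$, in one of the following settings:
\begin{itemize}
\item[\rm(s1)] $p$ is the CL model \eqref{eq:CL} with $\tilde\bb\in\calB_0^\ord$, and $\phi$ is the AT loss \eqref{eq:AT};
\item[\rm(s2)] $p$ is the ACL model \eqref{eq:ACL} with $\tilde\bb\in\calB_0$, and $\phi$ is the IT loss \eqref{eq:IT}.
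\end{itemize}
If $\calB\subseteq\calB_0$ and $(\tilde a/c,\tilde\bb/c)\in\calA\times\calB$, then the following hold.
\begin{itemize}
\item[\rm(t1)]
The pair $(\tilde a/c,\tilde\bb/c)$ minimizes the surrogate risk.
Every minimizer $(\bar a,\bar\bb)$ satisfies $\bar\bb=\tilde\bb/c$ and, almost surely, $\bar a(\bX)=\tilde a(\bX)/c$.
\item[\rm(t2)]
For every single-crossing $\ell$, the Bayes error equals $\inf_{\bt\in\bbR^{K-1}}\bbE[\ell(h_\thr(\bar a(\bX);\bt),Y)]$.
Hence every classifier $h_\thr(\bar a(\cdot);\bar\bt)$ obtained from \eqref{eq:Method} is Bayes optimal.
\item[\rm(t3)]
In setting {\rm(s2)} with $\tilde\bb\in\calB_0^\ord$ and $\ell=\ell_\zo$, the classifier $h_\thr(\bar a(\cdot);\bar\bb)$ is Bayes optimal, so $\bar\bb$ and $\bar\bt$ give the same task risk.
\end{itemize}
If instead $\calA$ consists of all 1DTs and $\calB=\calB_0^\ord$, then the following holds.
\begin{itemize}
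\item[\rm(t4)]
In setting {\rm(s2)} with $\tilde\bb\notin\calB_0^\ord$, every minimizer $(\bar a,\bar\bb)$ has $\bar b_k=\bar b_{k+1}$ for some $k\in[K-2]$.
\end{itemize}
\end{theorem}

\noindent
By Example~\ref{ex:SC}, this contains all of \citet[Theorems 2 and 5]{yt2024}; Table~\ref{tab:Compare} matches the assertions.
It is also somewhat stronger.
For the IT losses, they prove Bayes optimality only for $\ell_\zo$.
For the AT losses, they require $\epsilon<\lfloor K/2\rfloor$ in $\ell_{\zo,\epsilon}$, and their condition (b3) is (r2) together with a V-shape assumption.
Neither restriction is needed.

We state (t2) with an infimum because definition \eqref{eq:Method}, which is theirs, presupposes that an optimal finite $\bar\bt$ exists.
This can fail.
Take $K=4$, $\ell=\ell_{\zo,1}$, $\tilde\bb=(0,1,2)$, and a standard normal $\tilde a(\bX)$.
Predicting 1 then costs $p_3(\tilde a(\bX))>0$ more than predicting 2, yet every finite $\bt$ predicts 1 with positive probability.
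Our proof shows that the infimum is always attained if thresholds $\pm\infty$ are allowed, and is attained by finite thresholds for the zero-one, absolute, and squared losses.

\subsection{Comparison with the Previous Proof}
Our proof rests on two formulas in Appendix~\ref{sec:Proof}.
The derivative \eqref{eq:Derivative} shows that each summand of the surrogate risk strictly improves as its argument moves toward one value.
This gives the minimizer, its uniqueness, and the overlap in (t4), without using convexity or optimality conditions for constrained problems.
The inequality \eqref{eq:Key} shows that, once a larger label is at least as good as a smaller one, it stays so as $u$ grows.
This replaces the two imported labeling theorems for the CL model and the separate argument for the ACL model.
It uses no symmetry or unimodality of the functions $p_y$, and tied bias parameters need no special treatment.

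\begin{table}[ht]
\centering\small
\caption{Assertions of \citet{yt2024} and the ingredients of the two proofs.}
\label{tab:Compare}
\begin{tabular}{lp{7.6cm}l}
\toprule
Assertion there & Previous proof & This paper\\
\midrule
(b1), logistic & \citet[Theorem 2]{yamasaki2023} & (t1), by \eqref{eq:Derivative}\\
(b1), exponential; (f1) & Three gradient computations and convexity & (t1), by \eqref{eq:Derivative}\\
(f4) & Karush--Kuhn--Tucker conditions & (t4), by \eqref{eq:Derivative}\\
(b2) & \citet[Theorems 3 and 4]{yamasaki2023} & (t2), by \eqref{eq:Key}\\
(f2) & Monotonicity of the mode of the ACL model & (t2), by \eqref{eq:Key}\\
(f3) & Ratios of adjacent probabilities & (t3), same argument\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion and Future Works}
\label{sec:Conclusion}
Two properties shared by the CL and ACL models explain the optimality of these threshold methods.
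First, the binary problems that make up the matching surrogate loss have log-odds $\tilde a(\bx)-\tilde b_k$, so one 1DT solves all of them at once.
Second, the models have a monotone likelihood ratio, so an optimal label is a monotone function of that 1DT.
We have not treated the results of \citet{yt2024} on other matters, such as squared and piecewise-linear surrogate losses.
Bounding the excess task risk when the two properties hold only approximately is a natural next step.

\appendix
\section{Proof of Theorem}
\label{sec:Proof}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
\textbf{Proof of (t1)~}
The $k$-th summand of $\phi$ involves two events: $Y\le k$ and $Y>k$ in (s1), or $Y=k$ and $Y=k+1$ in (s2).
Let $w_k(\bX)>0$ be the conditional probability of the first.
By \eqref{eq:CL} or \eqref{eq:ACL}, that of the second is $w_k(\bX)e^{\tilde a(\bX)-\tilde b_k}$.
In both settings the surrogate risk is therefore
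\begin{equation}
\label{eq:Risk}
 \bbE\biggl[\sum_{k=1}^{K-1}w_k(\bX)\,g\bigl(a(\bX)-b_k;\,\tilde a(\bX)-\tilde b_k\bigr)\biggr],
 \qquad g(z;s):=\varphi(-z)+e^s\varphi(z).
\end{equation}
Both choices of $(\varphi,c)$ satisfy $\varphi'<0$ and $\varphi'(-z)=e^{cz}\varphi'(z)$, so
\begin{equation}
\label{eq:Derivative}
 \frac{\partial g}{\partial z}(z;s)=|\varphi'(z)|\,(e^{cz}-e^s).
\end{equation}
Thus $g(z;s)$ strictly decreases as $z$ approaches $s/c$ from either side.
The integrand of \eqref{eq:Risk} at $\bx$ is consequently minimal exactly when
\begin{equation}
\label{eq:Match}
 a(\bx)-b_k=(\tilde a(\bx)-\tilde b_k)/c\quad\text{for all }k\in[K-1].
\end{equation}
Since $b_1=\tilde b_1=0$, this is equivalent to $a(\bx)=\tilde a(\bx)/c$ and $\bb=\tilde\bb/c$.
Hence $(\tilde a/c,\tilde\bb/c)$ is a minimizer.
Its risk is finite, being at most the risk of $(0,\bm0)$, which is at most $(K-1)\varphi(0)$.
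Any other minimizer must therefore satisfy \eqref{eq:Match} almost surely.

\medskip\noindent
\textbf{Proof of (t2)~}
Put $R_k(u):=\sum_y\ell(k,y)p_y(u)$, and let $h(u)$ be the largest $k$ minimizing $R_k(u)$.
The classifier $h\circ\tilde a$ minimizes the conditional task risk, so it is Bayes optimal.
We show that $h$ is non-decreasing.

Fix $u<v$ and put $\lambda:=e^{v-u}>1$.
In the CL model, $G_k(v)=\lambda G_k(u)/\{1+(\lambda-1)G_k(u)\}$ for $k=0,\ldots,K$.
Subtracting consecutive terms in (s1), or reading off \eqref{eq:ACL} in (s2), gives $p_y(v)=\rho_y\,p_y(u)$ with
\[
 \rho_y=\frac{\lambda}{\{1+(\lambda-1)G_{y-1}(u)\}\{1+(\lambda-1)G_y(u)\}}
 \qquad\text{or}\qquad
 \rho_y=\frac{Z(u)}{Z(v)}\,\lambda^{y-1},
\]
respectively.
As $G_y(u)$ is non-increasing in $y$, we have $0<\rho_1\le\cdots\le\rho_K$ in both settings.
Now let $k<l:=h(u)$, and take $\delta_y$ and $m$ from Definition~\ref{def:SC}.
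Then $(\rho_y-\rho_m)\delta_y\ge0$ for every $y$, so
\begin{equation}
\label{eq:Key}
 R_k(v)-R_l(v)=\sum_y\rho_y\delta_y\,p_y(u)
 \ge\rho_m\sum_y\delta_y\,p_y(u)=\rho_m\{R_k(u)-R_l(u)\}\ge0.
\end{equation}
No $k<l$ can thus be the largest minimizer at $v$, and $h(v)\ge h(u)$.

For $k\in[K-1]$, the set $\{u\mid h(u)>k\}=\{u\mid\min_{j>k}R_j(u)\le\min_{j\le k}R_j(u)\}$ is closed by continuity.
By monotonicity it equals $\{u\in\bbR\mid u\ge t_k\}$ for some $t_k\in[-\infty,\infty]$.
Hence $h=h_\thr(\cdot;\bt)$, and $h_\thr(\bar a(\cdot);\bt/c)$ is Bayes optimal by (t1).
Replacing the entries $\pm\infty$ of $\bt/c$, if any, by $\pm N$ changes the task risk by at most $(\max\ell)\Pr(|\bar a(\bX)|\ge N)$, which tends to $0$ as $N\to\infty$.\footnote{For the zero-one, absolute, and squared losses, no entry is infinite. In both models $p_1(u)\to1$ as $u\to-\infty$ and $p_K(u)\to1$ as $u\to\infty$, so $h$ takes both values $1$ and $K$.}

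\medskip\noindent
\textbf{Proof of (t3)~}
The ratio $p_{k+1}(u)/p_k(u)=e^{u-\tilde b_k}$ is at least $1$ exactly when $u\ge\tilde b_k$.
For ordered $\tilde\bb$, this happens exactly when $k<h_\thr(u;\tilde\bb)$.
So $h_\thr(u;\tilde\bb)$ is a most probable label, which is the optimal prediction for $\ell_\zo$.
By (t1), $h_\thr(\bar a(\bX);\bar\bb)=h_\thr(\tilde a(\bX);\tilde\bb)$ almost surely.

\medskip\noindent
\textbf{Proof of (t4)~}
Suppose that a minimizer has $\bar b_1<\cdots<\bar b_{K-1}$.
Its risk is finite because $(0,\bm0)$ is feasible.
For small $\eta\in(0,1)$, the pair $(1-\eta)(\bar a,\bar\bb)+\eta(\tilde a/c,\tilde\bb/c)$ is also feasible.
By \eqref{eq:Derivative}, passing to this pair increases no summand of \eqref{eq:Risk}, and strictly decreases each summand for which the equality in \eqref{eq:Match} fails.
There is such a summand at every $\bx$, since $\bar\bb$ is ordered and $\tilde\bb/c$ is not.
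The risk strictly decreases, a contradiction.
\end{proof}

\end{document}
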